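\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Orb}{\mathcal O(\Lambda)}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Worst-case log-minor distributions for a prescribed spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

The entropy of a random $k$-variable subsystem of a Gaussian system is an affine function of a random principal log-minor of the $n\times n$ covariance matrix. Schwarze, Chodrow, and Porter bounded the tail and variance of this log-minor in terms of the condition number, and they suggested that the full spectrum should give better bounds.

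We determine the best such bounds for the variance and the exponential moments, up to universal constants. For every positive spectrum and every $1\le k<n$, we give a formula for the largest log-minor variance of a real symmetric matrix with that spectrum, correct to within a universal factor. We also find the largest symmetrized moment-generating function, up to a universal rescaling of its argument. In addition, we prove an explicit Gaussian tail bound that depends on the ratios $\lambda_i/\lambda_{n+1-i}$ of opposite eigenvalues. For a fixed spectrum, diagonal matrices can miss the largest variance by an unbounded factor. For a fixed condition number, we confirm the conjecture that a diagonal matrix attains it.

\section{Introduction}

Many measures of the organization of a large system are averages over its parts. Neural complexity, for instance, is built from the mean entropies of subsystems of each size \cite{TSE}. If the variables are jointly Gaussian with covariance matrix $M$, the subsystem indexed by a $k$-element set $S$ has differential entropy
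\begin{equation}\label{eq:ent}
\tfrac12\log\det M_S+\tfrac k2\log(2\pi e),
\end{equation}
where $M_S$ is the principal submatrix on $S$. There are usually too many subsystems to enumerate, so one samples them. The cost of sampling depends on the fluctuations of the \emph{log-minor} $Y_M=\log\det M_S$ for a uniformly random $S$.

Schwarze, Chodrow, and Porter (2019) studied these fluctuations with a method of Chatterjee and Ledoux (2009) \cite{CL}. For a positive-definite $n\times n$ matrix with condition number $\kappa$, their main theorem \cite[Theorem 1]{SCP} states that
\begin{equation}\label{eq:old}
\Pr(|Y_M-\E Y_M|\ge r)\le 3e^{-r/\sqrt{v_0}},\qquad
\var(Y_M)\le 6v_0,\qquad v_0:=\frac{k(n-k)}{n}\log^2\kappa .
\end{equation}
They conjectured that a diagonal matrix maximizes the variance for a given $\kappa$, and they raised the prospect of sharper bounds that use all of the eigenvalues.

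General concentration results improve the tail in \eqref{eq:old}. Exchanging one index changes $Y_M$ by at most $\log\kappa$, so inequalities for sampling without replacement \cite{Bobkov,Cortes,EP,SS} give a bound $2\exp(-cr^2/v_0)$. See, for example, Sambale and Sinulis \cite[Proposition 1.4]{SS}. The log-minor is also a submodular function of $S$. Concentration inequalities for such functions exist for independent sampling \cite{Vondrak} and under negative dependence \cite{Duppala}; their variance parameter is the mean times the largest increment. Neither parameter describes the actual fluctuations for a general spectrum. If $\lambda_i=i^{-1/2}$ and $n/k$ is large, then $v_0$ has order $k\log^2n$, whereas we show that the largest variance has order $k$.

In this paper, we find the worst-case variance and symmetrized moment-generating function of $Y_M$ for each spectrum, up to universal constants. The answer has two terms. One comes from the diagonal matrix. The other is a sum of $k$ random signs with explicit weights, and it comes from spreading large eigenvalues over many coordinates. We are not aware of earlier matching bounds for this problem. Our proofs use the greedy vectors of Edmonds \cite{Edmonds}, the coupling method of Marton \cite{Marton}, and an inequality of Bourin for compressions \cite{Bourin}.

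We fix notation in Section~\ref{sec:not}, state our bounds in Section~\ref{sec:res}, and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:ex} contains examples, Section~\ref{sec:samp} treats the estimation of mean subsystem entropy, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

Let $M$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $1\le k<n$. We assume that $\kappa=\lambda_1/\lambda_n>1$, since otherwise $Y_M$ is constant. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $\Orb$ be the set of real symmetric matrices with these eigenvalues. Put
\[
p=\frac kn,\qquad h=\lfloor n/2\rfloor,\qquad
\kappa_i=\frac{\lambda_i}{\lambda_{n+1-i}},\qquad
\Sigma_j=\sum_{i=1}^j\log^2\kappa_i,\qquad \Sigma=\Sigma_{\min\{k,n-k\}}.
\]
We write $z^\pm=\max\{\pm z,0\}$ and $\log^\pm z=(\log z)^\pm$. The falling factorial is $(a)_j$, and $e_j$ is the $j$th elementary symmetric polynomial. Logarithms are natural. The letters $c,C,C_1,C_2$ denote positive universal constants, and $\asymp$ denotes equality up to universal factors.

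Let $S$ and $S'$ be independent uniform $k$-subsets of $[n]=\{1,\dots,n\}$, and set $U=S\cup S'$ and $J=|S\setminus S'|$. The symmetrized cumulant-generating function of $Y_M$ is
\[
K_M(t):=\log\E\Big(\frac{\det M_S}{\det M_{S'}}\Big)^{t}
=\log\E e^{t(Y_M-\E Y_M)}+\log\E e^{-t(Y_M-\E Y_M)}.
\]
It is even and convex, and $K_M(t)=t^2\var(Y_M)+O(t^4)$ as $t\to0$. In particular, it is nondecreasing in $|t|$, and $aK_M(t)\le K_M(at)$ for $a\ge1$. Both summands are nonnegative, so Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr(|Y_M-\E Y_M|\ge r)\le 2e^{K_M(t)-tr}\qquad(t\ge0).
\end{equation}

\section{Spectral bounds on the distribution of log-minors}\label{sec:res}

We begin with bounds that have explicit constants.

\begin{theorem}[Tail and variance bound from opposite eigenvalues]\label{th:explicit}
Let $M$ be positive definite and $1\le k<n$. Then $K_M(t)\le t^2\Sigma$ for all real $t$. For every $r\ge0$,
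\begin{equation}\label{eq:tail}
\Pr(|Y_M-\E Y_M|\ge r)\le2\exp\Big(-\frac{r^2}{4\Sigma}\Big).
\end{equation}
Moreover, $\var(Y_M)\le\E\Sigma_J\le\min\{\Sigma,v_0\}$.
\end{theorem}

\begin{remark}
In $\Sigma$, the condition number appears only in the first term. If $M$ is a rank-$d$ perturbation of a multiple of the identity, then $\Sigma\le d\log^2\kappa$ for every $k$. The constant $1$ in $K_M(t)\le t^2\Sigma$ and in $\var(Y_M)\le\Sigma$ is optimal (Example E3). We do not claim this for the $4$ in \eqref{eq:tail}. One always has $\Sigma\le2v_0$, but bounded-difference inequalities give a better numerical constant when all of the ratios in $\Sigma$ are close to $\kappa$.
\end{remark}

For a particular spectrum, $\Sigma$ can still be much larger than every attainable variance. Our main theorem closes this gap. Jacobi's identity $\det M_S=\det M\cdot\det(M^{-1})_{[n]\setminus S}$ shows that $(M,k)$ and $(M^{-1},n-k)$ have the same centered log-minor distribution, so it suffices to treat $k\le n/2$. We measure eigenvalues relative to the median $\lambda_{h+1}$. For $i\in[n]$ and $l\in[k]$, define
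\[
x_i=\log\frac{\lambda_i}{\lambda_{h+1}},\quad
\nu_i=\Big(\frac{\lambda_i}{\lambda_{h+1}}-2\Big)^{+},\quad
\beta_l=\frac1n\Big(k\nu_l+\sum_{i>k}\nu_i\Big),\quad
y_l=\log\big(1+\sqrt{\beta_l}\big).
\]

\begin{theorem}[Worst-case exponential moments for every spectrum]\label{th:main}
Let $1\le k\le n/2$, and put
\[
\Gamma(t)=\sum_{l=1}^k\log\cosh(ty_l),\qquad \Phi(t)=K_\Lambda(t)+\Gamma(t).
\]
There is a universal constant $C$ such that, for every positive spectrum and every real $t$,
\begin{equation}\label{eq:main}
\Phi(t/64)\le\max_{M\in\Orb}K_M(t)\le\Phi(Ct).
\end{equation}
Furthermore, there is a block-diagonal $B\in\Orb$ with $\Gamma(t)\le K_B(32t)$ for all $t$.
\end{theorem}

The function $\Phi$ is explicit, because
$e^{K_\Lambda(t)}=\binom nk^{-2}e_k(\lambda_1^t,\dots,\lambda_n^t)\,e_k(\lambda_1^{-t},\dots,\lambda_n^{-t})$.

\begin{cor}[Worst-case variance and a Bernstein tail bound]\label{cor:var}
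Let $1\le k\le n/2$, and put
\[
V=\frac kn\sum_{i=1}^nx_i^2+\sum_{l=1}^ky_l^2 .
\]
Then $\max_{M\in\Orb}\var(Y_M)\asymp V$. For every $M\in\Orb$ and $r\ge0$,
\[
\Pr(|Y_M-\E Y_M|\ge r)\le2\exp\Big(-c\min\Big\{\frac{r^2}{V},\frac r{\log\kappa}\Big\}\Big).
\]
\end{cor}

The first term of $V$ has the order of $\var(Y_\Lambda)$, and the second can be arbitrarily larger (Example E1). This contrasts with the case in which only $\kappa$ is fixed. We add a short proof that \cite[Conjecture 1]{SCP} holds in that case.

\begin{theorem}[Largest variance for a given condition number]\label{th:diag}
Let $M$ be positive definite with condition number $\kappa$, and let $1\le k<n$. Then
\[
\var(Y_M)\le\frac{k(n-k)}{n-1}\,\frac{\lfloor n^2/4\rfloor}{n^2}\,\log^2\kappa .
\]
Equality holds for the diagonal matrix with $h$ entries $\kappa$ and $n-h$ entries $1$.
\end{theorem}

\section{Proofs of the spectral bounds}\label{sec:proofs}

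Scaling $M$ only translates $Y_M$, so we assume in this section that $\lambda_{h+1}=1$. We use the following standard facts \cite{Bhatia,MOA}, in which the eigenvalues $\lambda_j(\cdot)$ of a symmetric matrix are in nonincreasing order.
\begin{itemize}
\item \emph{Interlacing:} $\lambda_j(A)\ge\lambda_j(A_T)\ge\lambda_{j+n-|T|}(A)$.
\item \emph{Weyl's inequality:} $\lambda_{2j-1}(A+A')\le\lambda_j(A)+\lambda_j(A')$.
\item \emph{Schur--Horn theorem:} the possible diagonals of real symmetric matrices with a given spectrum are exactly the vectors that the spectrum majorizes.
\item If $v$ majorizes $u$ and $\phi$ is convex, then $\sum\phi(u_i)\le\sum\phi(v_i)$. Weak majorization suffices if $\phi$ is also nondecreasing.
\item \emph{Maclaurin's inequality:} $\E\prod_{i\in S}a_i\le(\frac1n\sum_ia_i)^k$ for $a_i\ge0$.
\end{itemize}
We also need the even convex functions
\[
\rho(u)=\log\cosh u,\qquad
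H(u)=\max_{0\le\eta\le1}\Big(|u|\eta-\frac{\eta^2}2\Big)=
\begin{cases}u^2/2,&|u|\le1,\\|u|-1/2,&|u|\ge1.\end{cases}
\]
Comparing derivatives gives
\begin{equation}\label{eq:rho}
\rho\le H\le2\rho,\qquad a\rho(u)\le\rho(au)\le a^2\rho(u)\quad(a\ge1).
\end{equation}

\subsection{Proof of Theorem \ref{th:explicit}}

We bound log-minors from below by linear functions and then apply a coupling on the discrete cube. The linear functions are the greedy vectors \cite{Edmonds} of the log-determinant.

\begin{prop}[Linear minorants of log-minors]\label{prop:greedy}
Let $A$ be positive definite, and let $T$ be a set of its indices. There is a vector $w$, majorized by the logarithms of the eigenvalues of $A$, such that $\sum_{i\in W}w_i\le\log\det A_W$ for every index set $W$, with equality for $W=T$.
\end{prop}

\begin{proof}
Write $A$ as the Gram matrix of vectors $v_i$, and order the indices so that $T$ comes first. Let $e^{w_i}$ be the squared distance from $v_i$ to the span of its predecessors. The determinant $\det A_W$ is the product over $i\in W$ of the squared distances from $v_i$ to the span of its predecessors in $W$. Each factor is at least $e^{w_i}$, with equality if $W$ is an initial segment. Thus equality holds for $T$ and for the full index set. By interlacing, $\sum_{i\in W}w_i\le\log\det A_W\le\sum_{j\le|W|}\log\lambda_j(A)$, which proves the majorization.
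\end{proof}

The next statement is a form of Marton's conditional transportation inequality \cite{Marton}. We prove it to obtain the constant that we need.

\begin{prop}[Coupling bound on the cube]\label{prop:cube}
Suppose that $F:\{\pm1\}^d\to\R$ and $\alpha_1,\dots,\alpha_d:\{\pm1\}^d\to[0,\infty)$ satisfy
$F(\epsilon)-F(\epsilon')\le\sum_i\alpha_i(\epsilon)\mathbf 1\{\epsilon_i\ne\epsilon'_i\}$ for all $\epsilon,\epsilon'$. For uniform $X\in\{\pm1\}^d$ and $t\ge0$,
\[
\log\E e^{t(F(X)-F(-X))}\le2\max_\epsilon\sum_iH(t\alpha_i(\epsilon)).
\]
\end{prop}

\begin{proof}
Let $G(\epsilon)=F(\epsilon)-F(-\epsilon)$, and let $Z$ have law proportional to $e^{tG}$. The left-hand side equals $t\E G(Z)-\mathcal D$, where $\mathcal D$ is the relative entropy of this law with respect to the uniform law. Put $b_i=\E[Z_i\mid Z_{<i}]$. The chain rule and Pinsker's inequality give $\mathcal D\ge\frac12\sum_i\E b_i^2$.

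Given $Z$, construct $X$ by reversing each $Z_i$ independently with probability
\[
\eta_i=\frac{|b_i|}{1+|b_i|}\mathbf 1\{b_iZ_i>0\}.
\]
Conditionally on $(X_{<i},Z_{<i})$, the sign $Z_i$ has mean $b_i$, so $X_i$ is a fair sign. Hence $X$ is uniform, and $X_{>i}$ is independent of $(X_{\le i},Z_{\le i})$. It follows that
\[
\eta_i':=\Pr(X_i\ne Z_i\mid X,Z_{<i})=|b_i|\mathbf 1\{b_iX_i<0\}.
\]
We have $\E\eta_i^2=\E[b_i^2/(2+2|b_i|)]\le\frac12\E b_i^2$ and $\E(\eta_i')^2=\frac12\E b_i^2$. The hypothesis, applied to $(Z,X)$ and to $(-X,-Z)$, gives
\[
G(Z)-G(X)\le\sum_i\big(\alpha_i(Z)+\alpha_i(-X)\big)\mathbf 1\{X_i\ne Z_i\}.
\]
Since $\E G(X)=0$, the definition of $H$ yields
\[
t\E G(Z)\le\E\sum_i\big(t\alpha_i(Z)\eta_i+t\alpha_i(-X)\eta'_i\big)
\le2\max_\epsilon\sum_iH(t\alpha_i(\epsilon))+\frac12\sum_i\E b_i^2 .
\]
Subtracting $\mathcal D$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
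Match $S\setminus S'$ to $S'\setminus S$ by a uniformly random bijection. Condition on $S\cap S'$ and on the resulting set of unordered pairs $\{a_i,a_i'\}$, where $i\le J$. This fixes $U$ and $J$. The $2^J$ ways to give one member of each pair to $S$ and the other to $S'$ are equally likely. We index them by $\epsilon\in\{\pm1\}^J$, so that $S=S_\epsilon$ and $S'=S_{-\epsilon}$.

Let $F(\epsilon)=\log\det M_{S_\epsilon}$, and take $w=w(\epsilon)$ from Proposition~\ref{prop:greedy} with $A=M_U$ and $T=S_\epsilon$. The hypothesis of Proposition~\ref{prop:cube} then holds with $\alpha_i=|w_{a_i}-w_{a_i'}|$.

A sum of $j$ of the numbers $\alpha_i$ is a sum of $j$ coordinates of $w$ minus a sum of $j$ other coordinates. By majorization and interlacing, it is at most $\sum_{i\le j}\log\kappa_i$. Thus $(\log\kappa_i)_{i\le J}$ weakly majorizes $(\alpha_i)_{i\le J}$, and $2\sum_iH(t\alpha_i)\le t^2\sum_i\alpha_i^2\le t^2\Sigma_J$. Removing the conditioning, we obtain
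\[
e^{K_M(t)}\le\E e^{t^2\Sigma_J}.
\]
Because $J\le\min\{k,n-k\}$, this gives $K_M(t)\le t^2\Sigma$. The choice $t=r/(2\Sigma)$ in \eqref{eq:chernoff} proves \eqref{eq:tail}. Comparing the coefficients of $t^2$ gives $\var(Y_M)\le\E\Sigma_J$. Finally, $\Sigma_J\le J\log^2\kappa$ and $\E J=k(n-k)/n$.
\end{proof}

In this argument, convexity and majorization also give
$2\sum_iH(t\alpha_i)\le\sum_{i\in U}H(2tw_i)\le\tr H(2t\log M_U)$. With \eqref{eq:rho}, we obtain a second estimate,
\begin{equation}\label{eq:trace}
e^{K_M(t)}\le\E\exp\big(8\tr\rho(t\log M_U)\big).
\end{equation}
Here and below, $\log M_U$ means the logarithm of the submatrix $M_U$.

\subsection{Proof of Theorem \ref{th:main}}

We need one tool for lower bounds and one for upper bounds.

\begin{prop}[Switching blocks]\label{prop:switch}
Let $d\ge k$, and let $G_1,G_1',\dots,G_d,G_d'$ be disjoint $m$-element subsets of $[n]$, with bijections $i\mapsto i'$ from $G_l$ to $G_l'$. Let $A$ be positive definite and block diagonal with respect to these sets and the set of remaining indices. Put
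\[
c_l=\sum_{i\in G_l}\Big(\cosh\Big(t\log\frac{A_{ii}}{A_{i'i'}}\Big)-1\Big),\qquad
\pi_j=2^j\binom{n-2mj}{k-j}\Big/\binom nk .
\]
Then $e^{K_A(2t)/2}\ge\sum_{j=0}^k\pi_j\,e_j(c_1,\dots,c_d)$.
\end{prop}

\begin{proof}
Write $f(T)=\log\det A_T$. Let $\tau_l$ exchange $i$ and $i'$ for all $i\in G_l$, and put $D_l=f(S)-f(\tau_lS)$. Take fair signs $\epsilon_l$, independent of each other and of $S$. Form $S_+$ by applying to $S$ every $\tau_l$ with $\epsilon_l=-1$, and form $S_-$ by applying every $\tau_l$ with $\epsilon_l=1$. Both sets are uniform, and the block structure gives $f(S_+)-f(S_-)=\sum_l\epsilon_lD_l$. By the Cauchy--Schwarz inequality,
\[
\E\prod_l\cosh(tD_l)=\E e^{tf(S_+)-tf(S_-)}\le e^{K_A(2t)/2}.
\]
For $i\in G_l$, let $\chi_i$ be the indicator that $S\cap(G_l\cup G_l')$ is $\{i\}$ or $\{i'\}$. Within one block these events are disjoint, and $\chi_i=1$ implies $D_l=\pm\log(A_{ii}/A_{i'i'})$. Therefore
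\[
\cosh(tD_l)\ge1+\sum_{i\in G_l}\chi_i\Big(\cosh\Big(t\log\frac{A_{ii}}{A_{i'i'}}\Big)-1\Big).
\]
A product of $j\le k$ indicators from different blocks has expectation $\pi_j$. Expanding the product over $l$ proves the claim.
\end{proof}

The eigenvalue comparison in the next proof is due to Bourin \cite{Bourin}.

\begin{prop}[Comparison with a diagonal matrix]\label{prop:comp}
Let $A$ be a symmetric $n\times n$ matrix, and let $\phi\ge1$ be monotone and convex on an interval that contains its spectrum. Then
\[
\E\det\phi(A_U)\le\Big(\E\prod_{i\in S}\phi(\lambda_i(A))\Big)^2 .
\]
\end{prop}

\begin{proof}
List the eigenvalues $\theta_j$ of $A_U$ in nonincreasing order if $\phi$ is nondecreasing, and in the opposite order otherwise. Let $v$ be a unit vector in the span of the first $j$ eigenvectors, extended by zeros to $\R^n$. Monotonicity and Jensen's inequality give $\phi(\theta_j)\le\phi(v^TAv)\le v^T\phi(A)v$. By the min--max principle, $\phi(\theta_j)\le\lambda_j(\phi(A)_U)$. Hence $\det\phi(A_U)\le\det(\phi(A)_U)$.

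The set $U$ is uniform given its size, and the sum of the principal minors of a given size depends only on the spectrum. Thus $\E\det(\phi(A)_U)=\E\prod_{i\in U}\phi(\lambda_i(A))$. Since $\phi\ge1$, the product over $U$ is at most the product over $S$ times the independent product over $S'$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $m=\lfloor n/(2k)\rfloor$. Then $1/4<pm\le1/2$ and $km\le h<k(m+1)$. For $l\in[k]$, put
\[
G_l=\{l,l+k,\dots,l+(m-1)k\},\qquad s_l=\sum_{i\in G_l}\nu_i,
\]
and let $G_l'$ be the image of $G_l$ under $i\mapsto i'=n+1-i$. The entries of $\Lambda$ are at least $1$ on $G_l$ and at most $1$ on $G_l'$. The sequence $\nu_i$ is nonincreasing and vanishes for $i>h$, so
\[
\sum_{i>k}\nu_i=\sum_{j=1}^m\ \sum_{jk<i\le(j+1)k}\nu_i\le k\sum_{j=1}^m\nu_{l+(j-1)k}=ks_l .
\]
It follows that $\beta_l\le2ps_l\le s_l/m$.

We construct $B$ from $\Lambda$ by an orthogonal change of basis within each $G_l$. We choose it so that the numbers $c_l$ of Proposition~\ref{prop:switch} satisfy
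\begin{equation}\label{eq:cl}
c_l\ge m\big(\cosh(ty_l/2)-1\big)\qquad\text{for all }t.
\end{equation}
If $s_l=0$, then $y_l=0$ and we change nothing. Otherwise, let $\mu_1\ge\dots\ge\mu_m\ge1$ be the eigenvalues in $G_l$, so that $\mu_1>2$. Let $u\le m$ be the largest index for which the mean $\bar\mu$ of $\mu_1,\dots,\mu_u$ is at least $2$. By the Schur--Horn theorem, we can rotate these $u$ coordinates so that all of their diagonal entries equal $\bar\mu$. Then $c_l\ge u(\cosh(t\log\bar\mu)-1)$. There are two cases.
\begin{enumerate}
\item If $u=m$, then $\bar\mu\ge s_l/m\ge\beta_l$. Hence $y_l\le\log(1+\sqrt{\bar\mu})\le2\log\bar\mu$, which gives \eqref{eq:cl}.
\item If $u<m$, then $\sum_{j\le u+1}(\mu_j-2)<0$ and $\mu_{u+1}<2$. The positive terms of this sum therefore add up to $s_l$. At most $u$ terms are negative, and each is at least $-1$. Thus $s_l<u$, and $y_l^2\le\beta_l<u/m<1$. The power series of $\cosh$ now gives
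\[
c_l\ge my_l^2\big(\cosh(t\log2)-1\big)\ge m\big(\cosh(ty_l\log2)-1\big),
\]
which implies \eqref{eq:cl}.
\end{enumerate}

Next, we bound $\pi_j$. For $0\le j<k$, set $a=n-2mj$ and $b=k-j$. Since $a\ge2mb$,
\[
\frac{\pi_{j+1}}{\pi_j}=\frac{2b}{a}\prod_{i=1}^{b-1}\Big(1-\frac{2m-1}{a-i}\Big)
\ge\frac{2b}n\prod_{i=1}^{b-1}\Big(1-\frac1b\Big)\ge\frac{2b}{en}.
\]
Using $(k)_j\ge(k!)^{j/k}\ge(k/e)^j$, we obtain $\pi_j\ge(2p/e^2)^j\ge(16m)^{-j}$ for $j\le k$. Proposition~\ref{prop:switch} with $d=k$, inequality \eqref{eq:cl}, and the bound $1+(z-1)/16\ge z^{1/16}$ yield
\[
e^{K_B(2t)/2}\ge\prod_{l=1}^k\Big(1+\frac{c_l}{16m}\Big)\ge e^{\Gamma(t/2)/16}.
\]
Therefore $\Gamma(t)\le8K_B(4t)\le K_B(32t)$. Consequently, $\Phi(t/64)\le\frac12K_\Lambda(t)+\frac12K_B(t)$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Let $M\in\Orb$ and $t>0$. Write $p_j=(k)_j/(n)_j$ for the probability that $S$ contains $j$ given indices, so that
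\begin{equation}\label{eq:pj}
\E\prod_{i\in S}(1+a_i)=\sum_{j=0}^kp_j\,e_j(a_1,\dots,a_n).
\end{equation}

\emph{Step 1: large $t$.} The principal $k\times k$ minors of $M$ are the diagonal entries of its $k$th compound matrix. The eigenvalues of that symmetric matrix are the principal $k\times k$ minors of $\Lambda$, which therefore majorize those of $M$. For $t\ge1$, both $z^t$ and $z^{-t}$ are convex on $(0,\infty)$. Hence
\begin{equation}\label{eq:large}
K_M(t)\le K_\Lambda(t)\qquad(t\ge1).
\end{equation}

\emph{Step 2: splitting the spectrum.} Define the positive-semidefinite matrices $N=(M-2I)^+$ and $R=(M-I)^+-N$ by functional calculus. Their eigenvalues are $\nu_i$ and $\min\{(\lambda_i-1)^+,1\}\le2x_i^+$, respectively, and $M\preceq I+R+N$. For $i\in\{2j-1,2j\}$ with $i\le|U|$, Weyl's inequality gives
\[
\log^+\lambda_i(M_U)\le\lambda_j(R_U)+\log\big(1+\lambda_j(N_U)\big).
\]
Convexity and \eqref{eq:rho} imply $\rho(u+v)\le2\rho(u)+2\rho(v)$. Thus $\tr\rho(t\log M_U)\le T_1+4T_2+4T_3$, where
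\[
T_1=\tr\rho(t\log^-M_U),\qquad T_2=\tr\rho(tR_U),\qquad T_3=\tr\rho\big(t\log(I+N_U)\big).
\]
By \eqref{eq:trace} and H\"older's inequality,
\begin{equation}\label{eq:three}
K_M(t)\le\frac13\sum_{j=1}^3\log\E e^{96T_j}.
\end{equation}

\emph{Step 3: small and moderate eigenvalues.} Apply Proposition~\ref{prop:switch} to $\Lambda$ with $m=1$, $d=h$, $G_l=\{l\}$, and $G_l'=\{n+1-l\}$. For $j\le k$,
\[
\pi_j=p_j\,\frac{2^j(n-k)_j}{(n-j)_j}\ge p_j,
\]
because $2(n-k-i)\ge n-2i\ge n-j-i$ for $0\le i<j$. We also have $\log\kappa_l=x_l^++x_{n+1-l}^-$ for $l\le h$, and these terms include every nonzero $x_i^\pm$. By \eqref{eq:pj}, for either fixed choice of sign and every real $s$,
\begin{equation}\label{eq:diag}
\E\prod_{i\in S}\cosh(sx_i^\pm)\le e^{K_\Lambda(2s)/2}.
\end{equation}
Now apply Proposition~\ref{prop:comp} to $M$ with the nonincreasing convex function $\cosh(96t\log^-z)$, and to $R$ with the function $\cosh(96tz)$ on $[0,\infty)$. Using $96\rho(u)\le\rho(96u)$ and \eqref{eq:diag}, we obtain
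\begin{equation}\label{eq:T12}
\log\E e^{96T_1}\le K_\Lambda(192t),\qquad \log\E e^{96T_2}\le K_\Lambda(384t).
\end{equation}

\emph{Step 4: large eigenvalues.} For small $t$, the function that appears in $T_3$ is not convex, so we compare $T_3$ with a mixture of log-determinants. We first claim that
\begin{equation}\label{eq:det}
\log\E\det(I+\sigma N_U)\le4\sum_{l=1}^k\log(1+\sigma\beta_l)\qquad(\sigma\ge0).
\end{equation}
In \eqref{eq:pj}, separate the indices $i\le k$ from the others and use $p_{a+b}\le p^ap_b$. Together with Maclaurin's inequality, this gives
\begin{align*}
\E\prod_{i\in S}(1+\sigma\nu_i)
&\le\prod_{l\le k}(1+\sigma p\nu_l)\cdot\E\prod_{i\in S,\ i>k}(1+\sigma\nu_i)\\
&\le\prod_{l\le k}(1+\sigma p\nu_l)\cdot\Big(1+\frac\sigma n\sum_{i>k}\nu_i\Big)^k
\le\prod_{l\le k}(1+\sigma\beta_l)^2.
\end{align*}
Proposition~\ref{prop:comp} with $\phi(z)=1+\sigma z$ now proves \eqref{eq:det}.

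For $0<t\le1$ and $z\ge0$, we next claim that
\begin{equation}\label{eq:g}
g(z):=t^2\int_0^{1/t}\log(1+e^{-u}z)\,du\ \asymp\ \rho\big(t\log(1+\sqrt z)\big).
\end{equation}
For $z\le e$, both sides have order $t^2z$. For $z=e^v$ with $v\ge1$, we use
\[
0\le\log(1+e^{v-u})-(v-u)^+\le e^{-|v-u|},\qquad t^2\int_0^{1/t}(v-u)^+\,du=H(tv).
\]
These relations give $H(tv)\le g(z)\le H(tv)+2t^2\le5H(tv)$. Since $v/2\le\log(1+\sqrt z)\le v$, the claim follows from \eqref{eq:rho}.

Because $\log(1+z)\le2\log(1+\sqrt z)$, relation \eqref{eq:g} provides $C_1\ge1$ such that
\[
96T_3\le C_1\tr g(N_U)=\int_0^{1/t}\log\det(I+e^{-u}N_U)\;C_1t^2\,du .
\]
Suppose that $t\le1/C_1$. The measure $C_1t^2\,du$ on $[0,1/t]$ then has mass at most $1$. The functional $X\mapsto\log\E e^X$ is convex and vanishes at $0$. Jensen's inequality, \eqref{eq:det}, and \eqref{eq:g} therefore give
\begin{equation}\label{eq:T3}
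\log\E e^{96T_3}\le\int_0^{1/t}\log\E\det(I+e^{-u}N_U)\;C_1t^2\,du
\le4C_1\sum_{l=1}^kg(\beta_l)\le C_2\Gamma(t).
\end{equation}

\emph{Step 5: conclusion.} Let $C=\max\{384,C_1,C_2\}$. For $t\le1/C$, inequalities \eqref{eq:three}, \eqref{eq:T12}, and \eqref{eq:T3} give $K_M(t)\le K_\Lambda(Ct)+C\Gamma(t)\le\Phi(Ct)$. For $t\ge1/C$, inequality \eqref{eq:large} gives $K_M(t)\le K_M(Ct)\le K_\Lambda(Ct)\le\Phi(Ct)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
For $|t|\le1/\log\kappa$, Maclaurin's inequality and the arithmetic--geometric mean inequality give
\[
K_\Lambda(t)\le2k\log\Big(\frac1n\sum_i\cosh(tx_i)\Big)\le2pt^2\sum_ix_i^2 .
\]
Also, $\Gamma(t)\le\frac12t^2\sum_ly_l^2$. By Theorem~\ref{th:main},
\begin{equation}\label{eq:bern}
K_M(t)\le2C^2Vt^2\qquad\text{for }|t|\le1/(C\log\kappa).
\end{equation}
Letting $t\to0$ gives the upper bound on the variance, and optimizing \eqref{eq:chernoff} over this range gives the tail bound.

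For the lower bound, let $\bar x$ be the mean of the $x_i$. Zero is a median of these numbers, and a median lies within one standard deviation of the mean. Hence $\sum_ix_i^2\le2\sum_i(x_i-\bar x)^2$, and
\[
\var(Y_\Lambda)=\frac{k(n-k)}{n(n-1)}\sum_i(x_i-\bar x)^2\ge\frac p4\sum_ix_i^2 .
\]
Letting $t\to0$ in $\Gamma(t)\le K_B(32t)$ gives $\var(Y_B)\ge2^{-11}\sum_ly_l^2$. One of these two variances is therefore at least $2^{-12}V$.
\end{proof}

\subsection{Proof of Theorem \ref{th:diag}}

We argue by induction on $n$, conditioning on an index that has a small covariance with the log-minor.

\begin{proof}[Proof of Theorem \ref{th:diag}]
By interlacing, $\det M_{T\cup\{i\}}/\det M_T\in[\lambda_n,\lambda_1]$ for $i\notin T$. Thus $F(S)=Y_M/\log\kappa$ changes by at most $1$ when one index is exchanged. We show that every function $F$ on $k$-subsets with this property satisfies
\[
\var(F)\le\omega b_n,\qquad\text{where }\ \omega=\frac{k(n-k)}{n(n-1)},\quad b_n=\frac{\lfloor n^2/4\rfloor}{n}.
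\]
This is immediate if $n=2$ or $k\in\{0,n\}$. Otherwise, put $\xi_i=\mathbf 1\{i\in S\}$ and $\gamma_i=\operatorname{cov}(F,\xi_i)/\omega$, so that $\sum_i\gamma_i=0$. For $i\ne j$, we have $\omega=\Pr(\xi_i=1,\xi_j=0)$. Hence $\gamma_i-\gamma_j$ is the average of $F(T\cup\{i\})-F(T\cup\{j\})$ over $(k-1)$-sets $T$ that avoid $i$ and $j$. In particular, $|\gamma_i-\gamma_j|\le1$.

After replacing $F$ by $-F$ if necessary, at most $h$ of the $\gamma_j$ are negative. Let $\gamma_i$ be the smallest nonnegative one. Then $0=\sum_j\gamma_j\ge n\gamma_i-h$, so
\[
\var\big(\E[F\mid\xi_i]\big)=\frac{\omega^2\gamma_i^2}{\var(\xi_i)}=\frac{\omega n\gamma_i^2}{n-1}\le\frac{\omega h^2}{n(n-1)}=\omega(b_n-b_{n-1}).
\]
Given $\xi_i$, the induction hypothesis applies on $[n]\setminus\{i\}$. There, $\omega$ is replaced by $\Pr(\xi_j=1,\xi_l=0\mid\xi_i)$ for distinct $j,l\ne i$, and this probability has mean $\omega$. Thus $\E\var(F\mid\xi_i)\le\omega b_{n-1}$. Adding the two bounds completes the induction.

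For the stated diagonal matrix, $F$ is hypergeometric with variance $\omega h(n-h)/n=\omega b_n$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Example E1.} Let $\lambda_1=n/k\ge3$ and $\lambda_2=\dots=\lambda_n=1$. Then $\beta_1=1-2p$ and $\beta_l=0$ for $l>1$. Consequently,
\[
v_0\asymp k\log^2(1/p),\qquad\Sigma=\log^2(1/p),\qquad V\asymp1,\qquad\var(Y_\Lambda)\asymp p\log^2(1/p).
\]
Theorem~\ref{th:explicit} removes the factor $k$ from \eqref{eq:old}, and Corollary~\ref{cor:var} also removes the logarithm. As $p\to0$, the variance for the diagonal matrix is a vanishing fraction of the largest variance on $\Orb$.

\paragraph{Example E2.} Let $\lambda_i=i^{-a}$ for a fixed $a>0$, and let $n/k$ be sufficiently large in terms of $a$. In this example, constants may depend on $a$. We have $p\sum_ix_i^2\asymp k$. Moreover, $\nu_i\le(n/i)^a$, and the two sides are comparable for $i\le cn$. Hence $b:=\frac1n\sum_{i>k}\nu_i$ has order $1$, $\log(n/k)$, or $(n/k)^{a-1}$ according to whether $a<1$, $a=1$, or $a>1$. In each case, $b\le\beta_l\le C(k/l)^ab$. Since $\sum_{l\le k}\log^2(k/l)=O(k)$, Corollary~\ref{cor:var} gives
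\[
\max_{M\in\Orb}\var(Y_M)\asymp
\begin{cases}
k,&a<1,\\
k\,\big(\log\log(n/k)\big)^2,&a=1,\\
k\log^2(n/k),&a>1.
\end{cases}
\]
The bound in \eqref{eq:old} has order $k\log^2n$ in all three cases.

\paragraph{Example E3.} Fix a positive integer $\ell$, and let $d=\ell+\lceil\ell^{2/3}\rceil$, $k\ge d$, and $n=k^2$. Let $P$ be the orthogonal projection onto a generic $d$-dimensional subspace of the span of the first $\ell k$ coordinate vectors. The matrix $M=I+(\kappa-1)P$ has $\Sigma=d\log^2\kappa$. As $\kappa\to\infty$,
\[
Y_M/\log\kappa\to\operatorname{rank}P_S=\min\{d,|S\cap[\ell k]|\}.
\]
As $k\to\infty$, the right-hand side converges in law to $\min\{d,\Pi\}$, where $\Pi$ is Poisson with mean $\ell$. We have $\E[((\Pi-d)^+)^2]\le\ell^{-4/3}\E(\Pi-\ell)^4=O(\ell^{2/3})$, so $\var(\min\{d,\Pi\})/d\to1$ as $\ell\to\infty$. Therefore $\var(Y_M)/\Sigma$ can be arbitrarily close to $1$.

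\section{Estimating mean subsystem entropy}\label{sec:samp}

Let $\bar Y_q$ be the mean of $q$ independent samples of $Y_M$. For a Gaussian system, \eqref{eq:ent} shows that the sample mean of subsystem entropy has error $(\bar Y_q-\E Y_M)/2$. We state the results for $\bar Y_q$.

\begin{cor}[Standard error and sample size]
Let $1\le k\le n/2$. The largest standard error of $\bar Y_q$ on $\Orb$ has order $\sqrt{V/q}$. For $M\in\Orb$, $r>0$, and $0<\delta<1$, we have $\Pr(|\bar Y_q-\E Y_M|\ge r)\le\delta$ whenever
\[
q\ge\min\Big\{\frac{4\Sigma}{r^2},\ C\Big(\frac V{r^2}+\frac{\log\kappa}r\Big)\Big\}\log\frac2\delta .
\]
\end{cor}

\begin{proof}
The first statement follows from Corollary~\ref{cor:var}. By independence, the error probability is at most $2e^{q(K_M(t)-tr)}$ for $t\ge0$. Insert Theorem~\ref{th:explicit} or \eqref{eq:bern}, and optimize over $t$.
\end{proof}

Theorem~\ref{th:main} also gives matching bounds on the rate at which the error probability decays. For a function $\psi$, write $\psi^*(r)=\sup_{t\ge0}(tr-\psi(t))$.

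\begin{cor}[Worst-case error exponent]
Let $1\le k\le n/2$ and $r>0$, and let $C$ be the constant in Theorem~\ref{th:main}. With values in $[0,\infty]$,
\[
\Phi^*(r/C)\le\inf_{M\in\Orb}\ \lim_{q\to\infty}-\frac1q\log\Pr(|\bar Y_q-\E Y_M|\ge r)\le\Phi^*(128r).
\]
\end{cor}

\begin{proof}
By Cram\'er's theorem for half-lines \cite[Section 2.2.1]{DZ}, the limit is the smaller of the two values $\psi^*(r)$ for $\psi(t)=\log\E e^{\pm t(Y_M-\E Y_M)}$. Both functions are at most $\Phi(Ct)$, which proves the left inequality.

Let $\psi_1,\dots,\psi_4$ be these functions for $\Lambda$ and $B$, so that $\Phi(t/32)\le\sum_i\psi_i(t)$. Suppose that every $\psi_i^*(r)$ exceeds $u:=\Phi^*(128r)\ge0$. Choose $t_i>0$ with $\psi_i(t_i)<t_ir-u$, and let $t=\min_it_i$. By convexity, $\psi_i(t)\le tr$ for every $i$, and $\psi_i(t)<tr-u$ for at least one $i$. Hence $4tr-\Phi(t/32)>u$, which contradicts the definition of $u$.
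\end{proof}

\section{Conclusions}\label{sec:con}

For every positive spectrum, we determined the largest variance and the largest symmetrized exponential moments of a random log-minor, up to universal constants. Two matrices account for the worst case at every scale: the diagonal matrix and a block-diagonal matrix that, for $k\le n/2$, spreads out the large eigenvalues. In the same sense, this determines the worst-case standard error and error exponent of the sample mean of Gaussian subsystem entropy.

We did not optimize the constants in Theorem~\ref{th:main}, and Theorems~\ref{th:explicit} and~\ref{th:diag} are better suited to numerical guarantees. We leave open the exact maximum of the variance on $\Orb$ and the best constant in \eqref{eq:tail}.

\end{document}
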